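# Layer Stability and the Limits of Ensemble Robustness Bounds for Dropout

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep networks often tolerate the loss of any single layer, and one may hope that this redundancy limits overfitting. The dropout bound of Zahavy et al. (2016) combines ensemble robustness with an assumption of this kind: changing the mask of one of the $L$ layers changes the loss by at most $\beta$. We determine how far that bound can be improved for residual ReLU networks of width $w$ and depth polynomial in $w$, with dropout on the branch outputs. We construct networks with $\beta=O(1/L)$, the smallest order that allows confident predictions, which fit arbitrary labels on $\Omega(w^2L^2\log w)$ points. Up to a constant, this is the VC dimension of the unconstrained architecture. The stability holds for every input and every mask, and any prescribed fraction of the layers suffices to reproduce all the labels. We deduce matching upper and lower bounds on the worst-case generalization gap. Without a restriction on the partition size, the required sample size grows quadratically with depth.

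## 1 Introduction

Deep neural networks can fit random labels (Zhang et al., 2017), yet they appear highly redundant. A trained residual network changes little when one of its layers is deleted (Veit et al., 2016), and dropout trains a network to survive the removal of many units. One might expect a network that needs none of its layers in particular to have much less capacity than its size suggests.

Zahavy et al. (2016) bring this idea into the theory of *ensemble robustness*. They view dropout as an algorithm with one random seed per layer, and assume that each seed affects the loss by at most $\beta$. We call this *layer stability*. From their bound they conclude that depth helps when $\beta$ decays like $L^{-3/4}$. However, the bound retains a term $\sqrt{K/n}$, where $n$ is the sample size and $K$ is the size of a partition of the sample space. Since $K$ is usually enormous, we ask whether layer stability can replace it by something small.

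For a sum of $L$ shallow networks it can. At $\beta=O(1/L)$, such a sum needs no more samples than a single summand. We show that residual networks behave differently. Layer stability, even at the strongest useful level, reduces their capacity by at most a constant factor.

There are two obstacles to proving this. First, each label must survive the deletion of most layers, and storing it in every layer would lose a factor $L$. Second, stability is a worst-case condition. A mask sequence may leave just enough of the network to finish a long computation, and even then one further change must have almost no effect.

We handle the first obstacle by storing an erasure code across the layers, which the forward pass decodes with little memory. For the second, we treat dropout as the scheduler of an asynchronous computation. The confidence of the prediction is the number of extra rounds that the computation completes. One layer can change this number by at most one.

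## 2 Related Works

Xu and Mannor (2012) introduced generalization bounds based on algorithmic robustness. Kawaguchi et al. (2022) replaced $K$ by the number of occupied cells, up to a logarithm, and Than et al. (2024) refined the robustness term. For unrestricted hypotheses, the need for a term $\sqrt{K/n}$ follows from standard multinomial estimates. Our question is whether a network of prescribed size can attain it while being layer stable. Bounded differences in the seeds of a learning algorithm were used earlier by Elisseeff et al. (2005).

Veit et al. (2016) interpret tolerance to layer deletion as evidence that residual networks act as ensembles of shallow ones. Chatterji et al. (2020) relate generalization to the sensitivity of individual modules. Marion (2023) proves depth-independent bounds for residual networks with branches scaled by $1/L$ and bounded, slowly varying weights. The last two results involve weight norms. Our example shows that insensitivity of the output to masks cannot take the place of those norms.

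The closest lower bound is that of Bartlett et al. (2019). They show that ReLU networks with $W$ parameters and $L$ layers can have VC dimension $\Omega(WL\log(W/L))$, and prove a nearly matching upper bound. Their construction has no tolerance to layer deletion. We attain the same order under layer stability. Manita et al. (2022) and Yao (2026) study approximation under randomly drawn dropout masks. We know of no earlier capacity lower bound under stability for all masks.

Several ingredients are classical. Bit extraction is due to Bartlett et al. (1998, 2019). Our code is a product of real Reed–Solomon codes, decoded by Aitken's interpolation scheme. Decoding in one pass with small memory has been studied by Gupta and Zhang (2023). Our scheduling rule is a synchronizer in the style of Awerbuch (1985) and Barbosa and Gafni (1989), and the min-plus description of such systems is standard (Baccelli et al., 1992).

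## 3 Preliminaries

**Problem setup.** Let $d=\lfloor w/4\rfloor$, $\mathcal X=[0,1]^d$, $\mathcal Z=\mathcal X\times\{\pm1\}$ and $\sigma(t)=\max\{t,0\}$. A network $\theta$ consists of $L$ blocks. Block $l$ has an affine map $U_l$ and a linear map $V_l$ on $\mathbb R^w$. Given masks $\mathbf r=(\mathbf r_1,\dots,\mathbf r_L)$ with $\mathbf r_l\in\{0,1\}^w$, the network computes
$$
u_0=(x,0,\dots,0)\in\mathbb R^w,\qquad u_l=u_{l-1}+\mathbf r_l\odot V_l\,\sigma(U_lu_{l-1}).
$$
Its output $f_{\theta,\mathbf r}(x)$ is the last coordinate of $u_L$, clipped to $[-1,1]$. The loss is $\ell(f,(x,y))=(1-yf(x))/2$. For a sample $\mathbf s$ of $n$ independent draws from $\mu$, we write $\mathcal L(f)$ for the expected loss and $\ell_{\rm emp}(f)$ for the training loss.

**Randomized algorithms.** An algorithm maps $\mathbf s$ to weights $\theta(\mathbf s)$ and returns the random hypothesis $h=f_{\theta(\mathbf s),\mathbf r}$.

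**Assumption 1.** The masks $\mathbf r_1,\dots,\mathbf r_L$ are independent of each other and of $\mathbf s$. Each entry of each mask equals $1$ with probability at least $q>0$.

Independent entries give residual dropout as used in Transformers (Vaswani et al., 2017). Equal entries within each layer give stochastic depth (Huang et al., 2016).

**Robustness and generalization.** The following two conditions are the hypotheses of Theorem 3 of Zahavy et al. (2016).

**Definition 1 (Ensemble robustness).** An algorithm is $(K,\bar\epsilon)$ ensemble robust if $\mathcal Z$ has a partition into at most $K$ cells such that, for every $\mathbf s$ and every $s\in\mathbf s$ with cell $C$,
$$\mathbb E_{\mathbf r}\sup_{z\in C}|\ell(h,s)-\ell(h,z)|\le\bar\epsilon .$$

**Definition 2 (Layer stability).** A network $\theta$ is $\beta$-stable if
$$|\ell(f_{\theta,\mathbf r},z)-\ell(f_{\theta,\mathbf r'},z)|\le\beta$$
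for all $z\in\mathcal Z$ and all $\mathbf r,\mathbf r'$ that differ in one layer. An algorithm is $\beta$-stable if every $\theta(\mathbf s)$ is.

Under these conditions their proof gives, with probability at least $1-\delta$,
$$
\mathcal L(h)-\ell_{\rm emp}(h)\le\bar\epsilon+O\left(\sqrt{\frac{K+\log(2/\delta)}{n}}+\beta\sqrt{L\log(2/\delta)}\right).\tag{1}
$$

We chose the setting so that Definition 2 has content. If masks act only during training, an algorithm can satisfy it with $\beta=0$ by ignoring them. Without skip connections, one zero mask erases the input, so every stable network is nearly constant.

In our setting the output is zero when all masks are zero. Changing the masks one at a time shows that a $\beta$-stable network satisfies
$$
|f_{\theta,\mathbf r}(x)|\le2\bar\beta,\qquad\bar\beta:=\min\{1,\beta L\}.\tag{2}
$$
Confident predictions therefore require $\beta=\Omega(1/L)$.

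## 4 Layer Stability and Generalization

All proofs are in the supplementary material. We begin with the case where stability does help. Call a network *additive* if each branch reads only the input coordinates and writes only to the last coordinate. The usual argument for voting methods (Schapire et al., 1998) gives the following.

**Proposition 1.** *If $\beta<1/2$ and a $\beta$-stable algorithm returns only additive networks, then*
$$\mathbb E[\mathcal L(h)-\ell_{\rm emp}(h)]=O\left(\beta L\sqrt{\frac{w^2\log w}{n}}\right).$$

At $\beta=O(1/L)$ this depends on neither $K$ nor $L$. Our main result rules out such a bound for general residual networks.

Fix $q\in(0,1]$ and an integer $\kappa\ge1$. From now on assume $L_0\le L\le w^{\kappa/3}$, and put
$$D=w^2L^2\log w .$$
The constants $L_0$ and $c_0>0$, and all implied constants, depend only on $q$ and $\kappa$. For any fixed masks, the unconstrained architecture has VC dimension $O(D)$.

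**Theorem 1.** *There are a set $\mathcal X_0\subset\{0,1\}^d$ with $|\mathcal X_0|\ge c_0D$, a radius $\rho\in(0,1/2)$, and a function $N$ from mask sequences to $\{0,\dots,L\}$ with the following properties.*

*(a) For every labelling $y:\mathcal X_0\to\{\pm1\}$ and every $\beta>0$, there is a $\beta$-stable network $\theta$ such that*
$$f_{\theta,\mathbf r}(x)=y(x_0)\min\{1,\,2\beta N(\mathbf r)\}$$
*for all $\mathbf r$, all $x_0\in\mathcal X_0$ and all $x\in\mathcal X$ with $\|x-x_0\|_\infty<\rho$.*

*(b) Under Assumption 1, $N(\mathbf r)\ge c_0L$ with probability at least $1-e^{-qL/4}$.*

*(c) $N(\mathbf r)\ge c_0L$ whenever at least $qL$ of the masks consist entirely of ones.*

*If $\kappa=1$, these statements remain true after any permutation of the blocks of $\theta$.*

Take $\beta=1/(2c_0L)$. Then no layer influences the loss by more than $O(1/L)$, at any point of the cube and under any masks in the other layers. No mask sequence produces a wrong sign on $\mathcal X_0$. Any $qL$ intact layers produce all the labels exactly. Nevertheless, the number of labels is optimal up to a constant, even when the width is a small power of the depth.

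We now turn to generalization. Fix a mask distribution satisfying Assumption 1. Let $\Gamma$ be the supremum of $\mathbb E[\mathcal L(h)-\ell_{\rm emp}(h)]$ over all $\mu$ and all algorithms that are $\beta$-stable and $(K,\bar\epsilon)$ ensemble robust.

**Theorem 2.** *Let $K\ge3$, $\beta>0$, $\bar\epsilon\ge0$ and $n\ge1$. If $n\le D$, or $\bar\epsilon=0$, or $K\ge D$, then*
$$
\Gamma=\Theta\left(\min\left\{\bar\beta,\ \ \bar\epsilon+\bar\beta\sqrt{\frac Kn},\ \ \bar\beta\sqrt{\frac Dn}\right\}\right).
$$
*The upper bound holds without any of these three conditions.*

For $n\le D$ and $\beta\ge1/L$, which includes $\beta=L^{-3/4}$, the worst-case gap has order $\min\{1,\bar\epsilon+\sqrt{K/n}\}$. The corresponding terms of (1) can therefore be improved by a constant factor at most. For smaller $\beta$ there is a gain, but it is fully explained by the shrinking of the output in (2).

With $\bar\epsilon=0$, $K\ge D$ and $\beta\ge1/L$, the theorem gives
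$$\Gamma=\Theta\left(\min\left\{1,\ wL\sqrt{\frac{\log w}{n}}\right\}\right).$$
Thus the worst-case gap grows linearly with depth until it saturates, despite perfect ensemble robustness. Theorem 1 of Zahavy et al. (2016) has no explicit dependence on $K$ and would make this gap vanish as $n\to\infty$, uniformly in $w$ and $L$. It cannot hold in that form, even for layer-stable networks.

## 5 Conclusions

Insensitivity to individual layers removes the dependence on depth for additive ensembles. For residual networks it saves at most a constant factor in capacity. An explanation of generalization through layer redundancy must therefore use something further, such as weight norms or the training procedure.

Our example has limitations. Like other bit-extraction constructions, it uses real weights of unrestricted size and precision, and we do not claim that gradient descent finds them. The radius $\rho$ is very small. The masks act on branch outputs; masks on the hidden units inside a branch are not covered. That case remains open, as do superpolynomial depth and the exact dependence on $\bar\epsilon>0$ when $K<D<n$.

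---

# Supplementary material

## 6 Viewing a Residual Network as a Program

We first write a program that recovers a label from any sufficiently large set of blocks. We then make a network execute it under arbitrary masks.

A *unit* is $\sigma$ applied to an affine function. An *instruction* is a linear combination of units. An affine function needs two units, as does
$$\psi(t)=\sigma(t)-\sigma(t-1),$$
which clips to $[0,1]$. A continuous piecewise linear function of one variable with $E$ pieces needs $O(E)$ units.

**Definition 3.** A *program of bandwidth $\Delta$* has registers $v_1,\dots,v_R$, initially zero, and instructions $F_1^{(1)},\dots,F_1^{(L)},F_2,\dots,F_R$. Registers $g,g'$ are *neighbors*, written $g\sim g'$, if $0<|g-g'|\le\Delta$. Each $F_1^{(l)}$ reads only $x$. For $g\ge2$, $F_g$ reads $x$ and the neighbors of $g$.

A *round fed by block $l$* sets $v_1\leftarrow F_1^{(l)}(x)$ and then $v_g\leftarrow F_g$ for $g=2,\dots,R$ in turn. The *size* of the program is the largest total number of units used in a round.

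The program *computes $y:\mathcal X_0\to\{\pm1\}$ in $J$ rounds* if, for every $x\in\mathcal X_0$, it ends with $v_R=y(x)$ whenever its rounds are fed by an increasing sequence of at least $J$ blocks.

## 7 Technical Lemmas

**Lemma 1 (Storing labels across blocks).** *Let $G=\lceil L^{1/\kappa}\rceil$. Let $k\le G$, $T$ and $\nu$ be powers of two, and let $d_0\ge1$ satisfy $2d_0+\log_2(k^\kappa T\nu)\le d$. There is a set $\mathcal X_0\subset\{0,1\}^d$ of size $d_0^2k^\kappa T\nu$ such that:*

1. *$\mathcal X_0$ is the zero set in $\mathcal X$ of a nonnegative instruction $\mathrm{err}$ with at most $2d+4$ units.*
2. *Every $y:\mathcal X_0\to\{\pm1\}$ is computed in $J=\kappa kG^{\kappa-1}+T$ rounds by a program with $R=O(k)$ registers, bandwidth $\Delta=O(1)$ and size $d_0+O(kG+\nu2^\nu)$.*

*Here the implied constants depend only on $\kappa$, and $R,\Delta$ do not depend on $y$. If $\kappa=1$, distinct blocks may be fed in any order.*

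*Proof.* **Inputs.** A point of $\mathcal X_0$ encodes a tuple $(i,j,b,t,t')$. The indices $i,j\in\{1,\dots,d_0\}$ are given by one-hot vectors $x^{\rm row},x^{\rm col}$. The indices
$$b\in\{0,\dots,k-1\}^\kappa,\qquad 0\le t<T,\qquad 0\le t'<\nu$$
are written in binary, so they are linear functions of $x$. Unused coordinates are zero. Put
$$
\mathrm{err}(x)=\sum_{\alpha\text{ used}}\min\{x_\alpha,1-x_\alpha\}+\sum_{\alpha\text{ unused}}x_\alpha+\Big|\sum_ix^{\rm row}_i-1\Big|+\Big|\sum_jx^{\rm col}_j-1\Big|.
$$
Since $\min\{v,1-v\}=\sigma(v)-\sigma(2v-1)$ on $[0,1]$, the first claim follows.

**Encoding.** Let $p=2^\nu$. For each $(i,j,b)$ define $\omega_{ijb}\in[0,1)$ with $T$ digits in base $p$, numbered from $0$ starting at the most significant. Bit $t'$ of digit $t$ is $(1+y(i,j,b,t,t'))/2$.

Let $P_{ij}$ be the real polynomial in $\kappa$ variables, of degree less than $k$ in each, with $P_{ij}(b)=\omega_{ijb}$ for all $b$. It exists by interpolation on a grid. Let $\xi(l)=(\xi_1,\dots,\xi_\kappa)$ be the base-$G$ digits of $l-1$, with $\xi_1$ least significant. Choose $\Lambda$ so large that all the numbers
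$$W^l_{ij}=\tfrac12+P_{ij}(\xi(l))/\Lambda$$
lie in $(0,1)$, and set
$$
F_1^{(l)}(x)=\sigma(l-1)+\sum_{j=1}^{d_0}\sigma\Big(\sum_iW^l_{ij}x^{\rm row}_i+x_j^{\rm col}-1\Big).
$$
On the input $(i,j,b,t,t')$ this equals $l-1+W^l_{ij}$.

**Available operations.** We describe the rest of the program using affine maps and the following operations.

- Comparison of integers: $\mathbf 1[m<m']=\psi(m'-m)$.
- A table $(m,v)\mapsto\alpha_mv+\alpha'_m$, where the integer $m$ takes $E$ values and $v$ is bounded. For large $M$ this is a piecewise linear function of $v+Mm$ with $O(E)$ pieces.
- The leading digit $v\mapsto\lfloor Ev\rfloor$ on a finite subset of $[0,1)$. It has a continuous extension with $O(E)$ pieces.

Tables with $E=2$ and affine maps provide Boolean operations and conditional assignments. An extra copy register lets an instruction use the old value of its own target. On $\mathcal X_0$, with finitely many block sequences, only finitely many values arise. Hence all these operations can be implemented exactly wherever we need them.

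The program is a chain of *modules*. Each consists of $O(1)$ consecutive registers and reads only $x$, itself and the preceding module. This gives bandwidth $O(1)$.

The first module recovers $\xi(l)$ and $P_{ij}(\xi(l))$ from $v_1$ by $\kappa$ leading-digit operations. In each round, every module passes on the current digits $\xi$. It may also *emit* a value, which it signals with a flag. The first module always emits $P_{ij}(\xi)$.

**Decoding.** For $0\le s\le\kappa$, an *$s$-group* consists of all blocks with given digits $\xi_{s+1},\dots,\xi_\kappa$. It is an interval of blocks. We build stages $s=1,\dots,\kappa$ so that stage $s$ emits at most once per $s$-group, and the emitted value is
$$P_{ij}(b_1,\dots,b_s,\xi_{s+1},\dots,\xi_\kappa).\tag{3}$$
The first module has this property with $s=0$.

Suppose it holds for $s-1$. The values that stage $s$ receives from one $s$-group arrive consecutively. They have the form $Q(\xi_s)$ for distinct $\xi_s$ and a single polynomial $Q$ of degree less than $k$. The required output is $Q(b_s)$.

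Stage $s$ begins with $k-1$ identical modules. When such a module first receives a value from a new $s$-group, it stores the digits $\xi^0$ and the value $v^0$, and emits nothing. For each later value $v$ from the same group, it emits
$$v^0+(b_s-\xi_s^0)\,\frac{v-v^0}{\xi_s-\xi^0_s}.$$
The division and the multiplication are tables with $O(G)$ entries. If the incoming values follow a polynomial $Q$ of degree at most $m\ge1$, the outgoing values follow
$$
\tilde Q(\zeta)=Q(\xi^0_s)+(b_s-\xi^0_s)\frac{Q(\zeta)-Q(\xi_s^0)}{\zeta-\xi^0_s}.
$$
This polynomial has degree at most $m-1$, and $\tilde Q(b_s)=Q(b_s)$. After $k-1$ modules, every emitted value therefore equals $Q(b_s)$. A last module forwards only the first value of each group. This proves (3), and shows that the stage emits for every group that supplies at least $k$ values.

Consider the first $n_0=\kappa kG^{\kappa-1}$ rounds, and let $n_s$ count the emissions of stage $s$. There are at most $G^{\kappa-s}$ $s$-groups. Each supplies at most $G$ values, and at most $k-1$ if it produces no emission. Thus
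$$
n_{s-1}\le Gn_s+(k-1)G^{\kappa-s},\qquad\text{so}\qquad
\frac{n_s}{G^{\kappa-s}}\ge\frac{n_{s-1}}{G^{\kappa-s+1}}-\frac{k-1}G .
$$
Summing gives $n_\kappa\ge\kappa/G>0$. The last stage therefore emits $P_{ij}(b)=\omega_{ijb}$ by round $n_0$, and it does so only once.

**Extraction.** A final module counts rounds and stores the emitted number in a register $\omega$. In rounds $n_0+1,\dots,n_0+t$ it replaces $\omega$ by $p\omega-\lfloor p\omega\rfloor$. In every round it applies a table to the integer $\nu\lfloor p\omega\rfloor+t'$, setting $v_R=\pm1$ according to bit $t'$ of the leading digit. From round $n_0+T$ onward, $v_R=y(x)$.

The instruction $F_1^{(l)}$ has $d_0+1$ units. Apart from it, there are $O(k)$ modules with $O(G)$ units each and a final module with $O(\nu p)$ units. This gives the size bound. The order of the blocks was used only to keep each group consecutive, and for $\kappa=1$ there is a single $1$-group. ∎

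**Lemma 2 (Stable execution).** *Let $\mathcal X_0\subset\{0,1\}^d$ be the zero set in $\mathcal X$ of a nonnegative instruction $\mathrm{err}$ with $S_0$ units. Suppose a program with $R$ registers, bandwidth $\Delta\ge4$ and size $S$ computes $y$ in $J\le L$ rounds. Assume*
$$w\ge d+3R+13,\qquad w\ge S_0+S+CR,$$
*where $C$ is an absolute constant. Then there is $\rho\in(0,1/2)$ such that, for every $\beta>0$, some $\beta$-stable network satisfies the formula in Theorem 1(a). The number $N(\mathbf r)\in\{0,\dots,L\}$ depends only on $\mathbf r,R,\Delta,J$. If the program accepts distinct blocks in any order, the blocks of the network may be permuted.*

*Proof.* **Step 1: treating all inputs.** For a fixed block sequence, $v_R$ is continuous in $x$, and there are finitely many sequences. Hence there is $\rho_1\in(0,1/2)$ such that, after any admissible sequence of at least $J$ blocks,
$$|v_R-y(x_0)|\le\tfrac12\quad\text{whenever }x_0\in\mathcal X_0,\ \|x-x_0\|_\infty<\rho_1 .$$
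Call such an $x$ *near* and put $Y(x)=y(x_0)$. Call all other inputs *far* and put $Y(x)=1$.

By compactness, we can choose $M$ so that
$$\phi(x)=\sigma(M\,\mathrm{err}(x)-1)$$
is at least $L$ on all far inputs. Choose $\rho\le\rho_1$ so that $\phi=0$ within distance $\rho$ of $\mathcal X_0$.

Append four registers, holding $\mathrm{err}(x)$, $\phi(x)$ and
$$\pi_\pm=\phi(x)+L\,\sigma(1\mp2v_R).$$
There are now $R'=R+4$ registers. The values $\pi_\pm$ are always nonnegative. After at least $J$ rounds,
$$
\begin{aligned}
&\pi_{Y(x)}=\phi(x)\ \text{ and }\ \pi_{-Y(x)}\ge2L&&\text{if $x$ is near},\\
&\pi_+,\pi_-\ge L&&\text{if $x$ is far}.
\end{aligned}\tag{4}
$$
Let $B\ge2L$ bound the absolute values of all registers in all runs of at most $L$ rounds on $\mathcal X$. Put $\eta=1/(8B)$.

**Step 2: counters.** Give register $g$ three integer counters $a_g,c_g,e_g$, initially zero. They count the rounds for which it has been opened, written and closed. The network stores three coordinates for it:
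$$a_g,\qquad z_g=c_g+\eta v_g,\qquad e_g .$$
Thus $c_g$ and $v_g$ are updated or masked together.

In every block, a counter whose coordinate is kept is replaced by its *target*, computed from the state before the block:
$$
a_g\leftarrow\min\Big\{e_g+1,\ \min_{g'\sim g,\ g'<g}e_{g'},\ \min_{g'\sim g,\ g'>g}(e_{g'}+1)\Big\},\qquad c_g\leftarrow a_g,\qquad e_g\leftarrow c_g .\tag{5}
$$
Empty minima are omitted. Initially each counter is at most its target. Targets are nondecreasing functions of the counters. By induction, counters never decrease and never exceed their targets. This means that
$$
e_g\le c_g\le a_g\le e_g+1,\qquad\text{and}\qquad a_g\le e_{g'},\ \ a_{g'}\le e_g+1\quad\text{for }g'\sim g,\ g'<g.\tag{6}
$$
In particular, each counter increases by $0$ or $1$ in a block.

**Step 3: register values.** Call $g$ *open* if $a_g=e_g+1$, and *closed* otherwise. Suppose $g$ is open with $a_g=m$. By (6), all three counters of each earlier neighbor equal $m$, and all three counters of each later neighbor equal $m-1$. The neighbors are therefore closed, and their values are the linear functions
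$$v_{g'}=(z_{g'}-e_{g'})/\eta .$$

When $g$ is open and $z_g$ is kept, we set $v_g\leftarrow F_g$. For $g=1$, block $l$ uses $F_1^{(l)}$. In all other cases $v_g$ is unchanged.

Let $l_m$ be the last block that writes register $1$ while $a_1=m$. Then $l_1<l_2<\cdots$. Consider the ordinary run of the program fed by this sequence. When register $1$ is closed with $c_1=m$, it holds its round-$m$ value in that run. By induction over the blocks, every register $g\ge2$ holds its round-$c_g$ value. Indeed, when it is written with $a_g=m$, it reads round-$m$ values from earlier neighbors and round-$(m-1)$ values from later ones, as Definition 3 requires.

While register $1$ is open, it holds zero or some $F_1^{(l)}(x)$. Thus $|v_g|\le B$ for all $g$ at all times.

**Step 4: output.** The last coordinate of the network stores $2\beta o$, where initially $o=0$. Write $e=e_{R'}$. When this coordinate is kept, we set
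$$
o\leftarrow o+\psi(e-J-\pi_+-o)-\psi(e-J-\pi_-+o).\tag{7}
$$
We claim that $o=Y(x)N_x$, where $N_x$ starts at zero and, when the last coordinate is kept, follows
$$
N_x\leftarrow\min\{N_x+1,\ \sigma(e-J-\phi(x))\}.\tag{8}
$$
The second entry of this minimum never decreases. So $N_x$ never exceeds it, and $N_x$ increases by an amount in $[0,1]$ per block.

While $e\le J$, both $o$ and $N_x$ remain zero. Once $e>J$, (6) shows that both $\pi_\pm$ come from rounds after $J$, so (4) applies. For far $x$, both $o$ and $N_x$ again remain zero. For near $x$, the term of (7) containing $\pi_{-Y(x)}$ vanishes, because $e-J+|o|\le2L$. The other term increases $Y(x)o$ by $\psi(e-J-\phi(x)-N_x)$, which agrees with (8). This proves the claim.

Let $N(\mathbf r)$ be the final value of (8) when $\phi(x)=0$. It is determined by (5), (8) and the masks. Clipping $2\beta o$ gives the formula in Theorem 1(a).

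**Step 5: realization by one hidden layer.** We check that every increment above is a linear combination of units on all reachable states.

- The increment of $a_g$ is the minimum of the entries in (5), each minus $a_g$. By (6), these differences lie in $\{0,1\}$. The minimum of $m$ such numbers is $\sigma(\text{their sum}-m+1)$.
- The increment of $e_g$ is $\psi(2(z_g-e_g)-\tfrac12)$, since $|\eta v_g|\le1/8$.
- The increment of $z_g$ is $a_g-z_g+\eta F_g$ if $g$ is open, and zero otherwise. Substitute $(z_{g'}-e_{g'})/\eta$ for $v_{g'}$ and write this expression as a combination of units. Subtract $M'(e_g+1-a_g)$ from the argument of each unit. This changes nothing when $g$ is open. The reachable states are bounded, so for large $M'$ it turns all these units off when $g$ is closed.
- Each term of (7) is $\psi(\zeta)$ with $\zeta=e-J-v_g\mp o$, where $v_g=\pi_\pm$. Here $|\zeta|\le2B=1/(4\eta)$. The affine function $e-J\mp o-(z_g-e_g)/\eta$ equals either $\zeta$ or $\zeta-1/\eta$. These two cases occupy disjoint intervals, so $\psi(\zeta)$ is a piecewise linear function of it with $O(1)$ pieces.

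A block thus uses $S_0+S+O(R)$ hidden units and $d+3R'+1$ coordinates, as allowed.

**Step 6: stability.** Fix any $x\in\mathcal X$, and let $\mathbf r,\mathbf r'$ differ only in layer $l$. Consider the vector of all counters together with $N_x$. It is the same in both runs before block $l$. In that block every entry increases by an amount in $[0,1]$, so afterwards the two vectors are at $\ell_\infty$ distance at most $1$.

Each later block applies the same map to both vectors. Every component of this map is either unchanged or given by (5) or (8), so the map is $1$-Lipschitz in $\ell_\infty$. The final values of $N_x$ therefore differ by at most $1$.

The sign $Y(x)$ does not depend on the masks. Hence the outputs differ by at most $2\beta$, and the losses by at most $\beta$.

Finally, the blocks differ only in $F_1^{(l)}$. Permuting them leaves (5) and (8) unchanged and feeds the program a sequence of distinct blocks. This proves the last assertion. ∎

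**Lemma 3 (Speed).** *In Lemma 2, let $m_*\ge1$ be an integer and put*
$$H=3\big((\Delta+1)(J+m_*)+R+5\big).$$
*If at least $H$ masks consist entirely of ones, then $N(\mathbf r)\ge m_*$. Under Assumption 1,*
$$\mathbb P\{N(\mathbf r)<m_*\}\le(4\Delta+2)^H(1-q/2)^L .$$

*Proof.* Write $(a_g,m)$ for the event that $a_g$ reaches $m$, and similarly for $c_g$, $e_g$ and $N$. Events with $m=0$ occur at time zero. By (5) and (8), the other events have the following prerequisites.

- $(a_g,m)$ needs $(e_g,m-1)$, the events $(e_{g'},m)$ for earlier neighbors, and the events $(e_{g'},m-1)$ for later neighbors.
- $(c_g,m)$ needs $(a_g,m)$, and $(e_g,m)$ needs $(c_g,m)$.
- $(N,m)$ needs $(N,m-1)$ and $(e_{R'},J+m)$.

Once its prerequisites have occurred, an event occurs in the next block that keeps its coordinate. Each event has at most $2\Delta+1$ prerequisites.

Give $(a_g,m)$ the rank $3((\Delta+1)m+g)$. Give $(c_g,m)$ and $(e_g,m)$ that rank plus $1$ and plus $2$. Give $(N,m)$ the rank of $(e_{R'},J+m)$ plus $1$. Every prerequisite has smaller rank than the event that needs it, and $(N,m_*)$ has rank $H$. By induction, all events of rank at most $i$ have occurred after $i$ blocks with all-one masks. This proves the first claim.

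For the second, continue the counter recursions beyond block $L$ with all-one masks. Let $\tau$ be the time of an event with $m\ge1$, and let $\tau'$ be the latest time of its prerequisites. Then $\tau'$ is a stopping time. Given the masks up to $\tau'$, the delay $\tau-\tau'$ is stochastically dominated by a geometric variable $Z$ on $\{1,2,\dots\}$ with parameter $q$.

For $\lambda=2/(2-q)$ we have $\mathbb E\lambda^Z=2$. Hence
$$
\mathbb E\lambda^{\tau}\le2\,\mathbb E\lambda^{\tau'}\le2\sum_{\text{prerequisites }E}\mathbb E\lambda^{\tau(E)} .
$$
Induction on the rank gives $\mathbb E\lambda^{\tau}\le(4\Delta+2)^{\text{rank}}$. Markov's inequality for the time of $(N,m_*)$ completes the proof. ∎

We also use two known facts. Let $\mathrm{Rad}_n(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_i\varepsilon_if(x_i)$, where the $\varepsilon_i$ are independent uniform signs.

**Lemma 4.**

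1. *(Bartlett et al., 2019.) A feedforward ReLU architecture with $W$ parameters and $L'$ layers has pseudodimension $O(WL'\log W)$.*
2. *(van der Vaart and Wellner, 1996, Sections 2.6 and 2.14.) A class with values in $[-B,B]$ and pseudodimension at most $D'\ge1$ satisfies $\mathrm{Rad}_n=O(B\sqrt{D'/n})$.*

For our loss, symmetrization gives $\mathbb E\sup_{f\in\mathcal F}[\mathcal L(f)-\ell_{\rm emp}(f)]\le\mathrm{Rad}_n(\mathcal F)$.

## 8 Proof of Theorem 1

Let $G=\lceil L^{1/\kappa}\rceil$. Then $L\le G^\kappa\le2^\kappa L$ and $G\le2w^{1/3}$. Let $\gamma\in(0,1)$ be a constant to be chosen. Put $d_0=\lfloor w/10\rfloor$, and let $k,T,\nu$ be the largest powers of two not exceeding
$$\gamma G,\qquad\gamma L,\qquad\tfrac12\log_2w,$$
respectively. If $L_0$ is large, then so is $w$. These numbers then exist, and $2d_0+\log_2(k^\kappa T\nu)\le w/5+O(\log w)\le d$.

Apply Lemma 1, enlarging $\Delta$ to at least $4$. With $m_*=\lceil\gamma L\rceil$, the number $H$ in Lemma 3 is at most $C_\kappa(\gamma L+1)$, where $C_\kappa$ and $\Delta$ depend only on $\kappa$. Choose $\gamma$ small and then $L_0$ large, so that
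$$H\le qL,\qquad(4\Delta+2)^H\le e^{qL/4}.$$
In particular $J\le H\le L$.

The network of Lemma 2 needs at most $w/4+O(w^{1/3})$ coordinates. The number of hidden units it needs is at most
$$2d+d_0+O(kG+\nu2^\nu)\le0.6\,w+O(w^{2/3}).$$
Both are at most $w$ when $L_0$ is large.

Lemma 2 now gives (a), with $\rho$ the smallest radius over the finitely many labellings. It also gives the assertion about permutations. Lemma 3 gives (b) and (c) for any $c_0\le\gamma$. Finally,
$$
|\mathcal X_0|=d_0^2k^\kappa T\nu\ \ge\ d_0^2\cdot(\gamma/2)^\kappa L\cdot\frac{\gamma L}2\cdot\frac{\log_2w}4\ \ge\ c_0D
$$
for sufficiently small $c_0$. ∎

## 9 Proof of Theorem 2

**Upper bounds.** By (2), every loss lies within $\bar\beta$ of $1/2$. Hence $\Gamma\le2\bar\beta$.

Let $n_i$ be the number of training points in cell $C_i$, and let $\bar\ell_i$ be the conditional mean loss of $h$ on that cell. As in Xu and Mannor (2012), write
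$$
\mathcal L(h)-\ell_{\rm emp}(h)=\sum_i\Big(\mu(C_i)-\frac{n_i}n\Big)\Big(\bar\ell_i-\frac12\Big)+\frac1n\sum_i\sum_{j:\,s_j\in C_i}\big(\bar\ell_i-\ell(h,s_j)\big).
$$
The first sum has expectation at most $\bar\beta\sum_i\sqrt{\mu(C_i)/n}\le\bar\beta\sqrt{K/n}$. The second has expectation at most $\bar\epsilon$.

For the last bound, condition on $\mathbf r$. Carrying each state coordinate as $\sigma(u)-\sigma(-u)$ turns the residual network into a feedforward ReLU network with $L$ hidden layers of width $3w$. By Lemma 4 its pseudodimension is $O(w^2L^2\log(wL))=O(D)$. Clipping does not increase the pseudodimension. The $\beta$-stable networks form a subclass bounded by $2\bar\beta$, so $\Gamma=O(\bar\beta\sqrt{D/n})$.

**Lower bounds.** Choose $\mathcal X_1\subset\mathcal X_0$ of size $m\ge1$ and a number $\beta'\in(0,\beta]$. Let $\mu$ be uniform on $\mathcal X_1\times\{\pm1\}$.

If some training input lies outside $\mathcal X_1$, the algorithm returns zero weights. Otherwise, let $S_x$ be the sum of the training labels at $x$. The algorithm returns the $\beta'$-stable network of Theorem 1 for $y(x)=\operatorname{sign}S_x$, with $\operatorname{sign}0=1$.

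Labels are independent of inputs, so $\mathcal L(h)=1/2$. Almost surely,
$$
\mathcal L(h)-\ell_{\rm emp}(h)=\frac{\min\{1,2\beta'N(\mathbf r)\}}{2n}\sum_{x\in\mathcal X_1}|S_x| .
$$
With $\lambda=n/m$, we have $\mathbb ES_x^2=\lambda$ and $\mathbb ES_x^4\le\lambda+3\lambda^2$. Hölder's inequality gives
$$\mathbb E|S_x|\ge\frac{(\mathbb ES_x^2)^{3/2}}{(\mathbb ES_x^4)^{1/2}}\ge\tfrac12\min\{\lambda,\sqrt\lambda\}.$$
By Theorem 1(b) and the independence of $\mathbf r$ and $\mathbf s$,
$$
\mathbb E[\mathcal L(h)-\ell_{\rm emp}(h)]=\Omega\Big(\min\{1,\beta'L\}\,\min\{1,\sqrt{m/n}\}\Big).\tag{9}
$$

We apply (9) twice. First take $\beta'=\beta$ and $m=\min\{|\mathcal X_0|,\lfloor(K-1)/2\rfloor\}$. Use one cell for each pair consisting of a label and the $\rho$-ball around a point of $\mathcal X_1$, and one cell for the rest of $\mathcal Z$. By Theorem 1(a), the loss is constant on every cell that contains a training point, for every sample and every mask sequence. The algorithm is therefore $(K,0)$ ensemble robust, and
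$$
\Gamma=\Omega\Big(\bar\beta\min\big\{1,\sqrt{K/n},\sqrt{D/n}\big\}\Big).\tag{10}
$$
This proves the theorem when $\bar\epsilon=0$ or $K\ge D$.

Now let $n\le D$ and $\bar\epsilon>0$. Take $\mathcal X_1=\mathcal X_0$ and $\beta'=\min\{\beta,\bar\epsilon/(2L)\}$. By (2), any two losses differ by at most $2\beta'L\le\bar\epsilon$. The algorithm is thus ensemble robust with a single cell, and (9) gives $\Gamma=\Omega(\min\{\bar\beta,\bar\epsilon\})$. Since
$$
\min\{\bar\beta,\ \bar\epsilon+\bar\beta\sqrt{K/n}\}\le\min\{\bar\beta,\bar\epsilon\}+\bar\beta\min\{1,\sqrt{K/n}\},
$$
combining this with (10) finishes the proof. ∎

## 10 Proof of Proposition 1

An additive network outputs the clipped value of $\sum_l\mathbf r_{l,w}\,g_l(x)$, where each $g_l$ has one hidden layer of width $w$. Compare the masks that keep only block $l$ with the zero masks. Stability shows that the clipped value of $g_l$ has absolute value at most $2\beta<1$. Hence $|g_l|\le2\beta$ on $\mathcal X$.

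By Lemma 4, the class of such functions has Rademacher complexity $O(\beta\sqrt{w^2\log w/n})$. Rademacher complexity is subadditive under sums of classes, and clipping does not increase it, by the contraction inequality. Conditioning on $\mathbf r$ and symmetrizing gives the claim. ∎
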